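\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Resource grouping is inevitable in minority games with strong mutation\\ on large networks without dominant agents}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the multi-resource minority game of Huang \emph{et al.}, each of $N$ agents imitates a winning neighbor with probability $p$, and otherwise redraws its resource at random with probability $m$. Those authors conjectured that the division of the resources into synchronized groups is characteristic of such games. We prove this for the stochastic game itself, for any fixed number $k$ of resources, any $0<p<1$, and $m$ equal or sufficiently close to $1$. The result holds on every large network in which at least half of the agents have a neighbor and no agent has macroscopic influence. From any initial state, after a bounded time, the loads fall with high probability into $g\ge2$ groups, where $(g-1)(g-2)\le 3p/(1-p)$ regardless of $k$ and of the topology. For $p<2/5$ exactly two groups alternate. For $m=1$ and networks of bounded mean-square influence, including all regular graphs, the stationary game is with high probability in a rotation: fixed groups are overcrowded one at a time, and the period equals the number of groups. For $m=1$ we also determine, apart from borderline cases, which rotations are stable on some directed network. It follows that the value $2/5$ is sharp and that the bound on $g$ is attained to within one. For arbitrary $m>0$ we prove a weaker clustering theorem on the fully connected network.
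\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

Arthur's El Farol problem \cite{Arthur} describes people who profit from a shared facility only when few others use it. Challet and Zhang turned it into the Minority Game (MG) \cite{CZ}, now a standard model of competition for limited capacity \cite{CMZ}. Versions with more than two options have been studied as well \cite{EMKK}.

Huang, Zhang, Dong, Huang, and Lai \cite{HZDHL} introduced an MG with $k$ identical resources, in which agents on a network imitate their successful neighbors. They found that the resources divide into groups whose attendances oscillate together, and conjectured that this is a general feature of MG dynamics with many resources. Their simulations, on the square lattice and the fully connected network, use mutation probability $m=1$. They also reported a state with three groups and pointed to its relevance for bifurcations and chaos. Dong \emph{et al.} \cite{DHHL} analyzed triple grouping and approximated its lifetime, and Refs.~\cite{control1,control2} studied how to suppress herding by pinning agents.

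The mean-field theory of Ref.~\cite{HZDHL} assumes a grouping state and computes its amplitudes. It leaves three questions open. Must groups form, whatever the network and the initial state? How many can there be? How do they move? The second question is essential, since $k$ resources can always be regarded as $k$ groups. To our knowledge none of the three has been answered rigorously for the stochastic game.

We answer them for strong mutation, with $k$ fixed and $N\to\infty$. For $m$ close to $1$, groups form on every network without dominant agents in which at least half of the agents have a neighbor. Their number is at most about $\sqrt{3/(1-p)}$, where $p$ is the minority-preference probability (Theorem \ref{thm:group}). For $m=1$ and a somewhat smaller class of networks, the groups take turns at being overcrowded (Theorem \ref{thm:rot}). Neither theorem excludes any $p\in(0,1)$. For $m=1$, an explicit inequality decides, except in cases of equality, which cycles of groups some network can sustain, and it shows that the bound is optimal to within one (Theorem \ref{thm:list}). The main tool is an inequality for the genealogy of imitation that holds on every network and replaces the mean-field approximation.

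The closest rigorous results that we know concern other systems. Units that are reset together form clusters in integrate-and-fire and degrade-and-fire oscillators \cite{MS,BF1,BF2}, and simultaneous losses act as such a reset here. Those models are deterministic and prescribe the coupling between the units. In the MG, resources interact only through a random process on an arbitrary network. Imitation protocols designed to converge in congestion games were analyzed in Ref.~\cite{ABFH}.

Section \ref{sec:model} defines the model, Sec.~\ref{sec:results} states the main results, and Sec.~\ref{sec:theory} proves them. Section \ref{sec:fcn} treats the fully connected network, including all $m>0$. Section \ref{sec:conclusion} discusses what remains open.

\section{Multi-resource minority game model} \label{sec:model}

There are $N$ agents and $k\ge2$ resources. In round $t=0,1,\dots$, resource $s$ is chosen by $n_s(t)$ agents, and its \emph{load} is $x_s(t)=kn_s(t)/N$. The winning resources form the nonempty set $S_t=\{s:x_s(t)\le1\}$. The others form the losing set $L_t$, and we write $\ell_t=|L_t|/k$. An agent wins when its resource does.

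Agent $v$ observes a set $\Gamma(v)$ of $d_v$ neighbors. Links may be directed and loops are allowed. Fix $0<p<1$ and $0<m\le1$, and put
\[
\alpha=(1-p)(1-m),\qquad \beta=(1-p)m,\qquad \epsilon=\frac{1-p}{p}.
\]
All agents update simultaneously and independently. With probability $p$ an agent \emph{imitates}: it copies a uniformly chosen winning neighbor, or draws a uniform resource if it has no winning neighbor. With probability $\beta$ it \emph{mutates} to a uniform resource. With probability $\alpha$ it \emph{stays}. As in the equations of Ref.~\cite{HZDHL}, uniform draws range over all $k$ resources. Every transition has positive probability, so the stationary distribution is unique.

We consider sequences of networks with $N\to\infty$, and \emph{always assume that at least half of the agents have a neighbor}. Let $P(v,u)=1/d_v$ for $u\in\Gamma(v)$ and $P(v,u)=0$ otherwise. The $j$-step influence of $u$ is $h_j(u)=\sum_vP^j(v,u)$. Put $H_j=\sum_uh_j(u)^2$. We use two conditions:
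\[
\text{(W)}\quad H_j=o(N^2)\ \text{for every } j;\qquad\qquad
\text{(H)}\quad H_j=O(N)\ \text{for every } j.
\]
Since $\sum_uh_j(u)\le N$, condition (W) says that $\max_uh_j(u)=o(N)$, i.e., there is no dominant agent. It is the finite-time wisdom condition of Bullo, Fagnani, and Franci \cite{BFF}. The stronger condition (H) bounds the mean-square influence, and holds whenever $P$ has bounded column sums.

On an undirected network, $d_vP^j(v,u)=d_uP^j(u,v)$ gives $h_j(u)\le d_u/d_{\min}$ for $j\ge1$, where $d_{\min}$ is the least positive degree. Thus (H) covers regular graphs of any degree and graphs of bounded mean-square degree. Condition (W) also covers every undirected network of maximum degree $o(N)$, including the usual scale-free networks.

\section{Main results} \label{sec:results}

The \emph{age} of a resource in round $t$ is the number of consecutive rounds that it has won immediately before $t$. A \emph{group} is a nonempty class of resources of equal age. Let $g_t$ be one plus the maximal age, so that there are at most $g_t$ groups. Define
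\begin{equation} \label{eq:G}
G=G(p)=\max\Big\{g\in\mathbb N:\ (g-1)(g-2)\le\frac{3p}{1-p}\Big\}.
\end{equation}

\begin{theorem}[Emergence of grouping] \label{thm:group}
Fix $k$ and $p$. There are $t_1$ and $c>0$, depending only on $k,p$, and for every $\delta>0$ there is $m_0(k,p,\delta)<1$, with the following property. If $m_0\le m\le1$ and (W) holds, then in any given round $t\ge t_1$, with probability $1-o(1)$ uniformly in $t$ and in the initial configuration:

(a) $2\le g_t\le G(p)$;

(b) loads in the same group differ by at most $\delta$;

(c) the oldest group has loads at least $1+c$, and there is a group of age zero, with loads at most $1-c$;

(d) if $s$ wins, every younger resource $r$ has $x_r(t)\le x_s(t)-c$.
\end{theorem}

For $m=1$ every $\delta$ is allowed, so loads within a group agree up to $o(1)$. The resources behave as a queue, in which they become overcrowded in order of age and then return to the back. Some condition on the network is needed. If all agents observe only one and the same agent and $m=1$, then all loads are $1+o(1)$ after each round that this agent loses.

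A \emph{rotation} is a partition of the resources into nonempty sets $A_1,\dots,A_g$, with $g\ge2$ and indices read modulo $g$. The game \emph{follows} it during a time interval if $L_t=A_t$ throughout. When $g_t=2$, part (c) says that the two groups exchange roles. Since $G(p)=2$ for $p<2/5$, Theorem \ref{thm:group} already gives a rotation of two groups in that range. With more groups, one of them might hover at capacity and keep splitting. The next theorem rules this out.

\begin{theorem}[Rotation law] \label{thm:rot}
Fix $k$ and $p$, let $m=1$, and assume (H). For every $n$ and $\eta>0$ there is a number $n_1$ such that the following holds for each fixed $T$, all large $N$, and every initial distribution. For all but at most $n_1$ times $t\le T$, with probability at least $1-\eta$, the game follows a rotation of at most $G(p)$ groups during the rounds $t,\dots,t+n$. In the stationary state this probability tends to $1$ as $N\to\infty$.
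\end{theorem}

Call a rotation \emph{stable} on a sequence of networks if, for some $c'>0$ and suitable initial configurations, it is followed for $e^{c'N}$ rounds with probability at least $1-e^{-c'N}$ when $N$ is large. Given the fractions $q_i=|A_i|/k$, define
\begin{equation} \label{eq:Phi}
\omega_1=1,\qquad \omega_b=\epsilon\sum_{a=1}^{b-1}(1-q_a-\dots-q_{b-1})\,\omega_a\quad(2\le b\le g),\qquad
\Phi=\sum_{b=2}^{g-1}(q_b+\dots+q_{g-1})\,\omega_b .
\end{equation}

\begin{theorem}[Possible grouping states] \label{thm:list}
Let $m=1$ and fix a rotation.

(a) If $\Phi>q_g$ for some cyclic shift of $(q_1,\dots,q_g)$, then under (W) the probability of following the rotation during any given $2g$ consecutive rounds tends to zero.

(b) If $\Phi<q_g$ for every cyclic shift, the rotation is stable on a sequence of directed networks satisfying (H).

(c) The condition in (b) holds for $g$ equal groups whenever $2\le g\le G(p)-1$. For three equal groups it holds exactly when $p>2/5$.
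\end{theorem}

Thus the largest number of groups in a stable rotation, over all $k$ and all networks satisfying (W), is $G(p)$ or $G(p)-1$. It is asymptotic to $\sqrt{3/(1-p)}$ as $p\to1$.

\section{Theory} \label{sec:theory}

We use a graphical construction of the kind familiar from the voter model \cite{Liggett}. Each site $(v,t)$, $t\ge1$, carries three variables: a coin that says imitate, mutate, or stay; a uniform ordering of $\Gamma(v)$; and a uniform resource $U_{v,t}$. All are independent. An imitating agent copies the first winner in its ordering. An agent that draws a uniform resource takes $U_{v,t}$.

A \emph{schedule} is a deterministic sequence of nonempty sets $S_0,S_1,\dots$ of resources. In the \emph{driven process}, these sets are declared winning whatever the loads. The true game coincides pathwise with the driven process for the schedule that it realizes. In the next two subsections we fix a schedule and an initial configuration.

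\subsection{Relationship between load and age}

Let $m=1$ and fix $t\ge1$. Write $y_s(t)$ for the expected load of $s$ in the driven process, and put
\[
R(a,b)=\bigcap_{a\le i<b}S_i,\qquad Q(a,b)=|R(a,b)|/k,
\]
where $R(b,b)$ is the set of all resources.

When an agent copies a neighbor, the copied site is its \emph{parent}. A site $(v,b)$ with $b\ge1$ and no parent is a \emph{founder}. Each site descends from a unique founder, possibly itself, or from an initial site. Let $\mu$ be the expected fraction of agents in round $t$ that descend from initial sites.

Introduce a fictitious resource $*$ that always wins and is never drawn at random. For $1\le b\le t$, overwrite the choice at $(u,b)$ by $*$, and let $D(u,b)$ be the resulting number of agents holding $*$ in round $t$. This number does not depend on the three variables at $(u,b)$. Define
\[
\Delta_b=\frac1N\sum_u\E\big[D(u,b)\,\one\{(u,b)\text{ is a founder}\}\big].
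\]
Both $\mu$ and $\Delta_b$ depend on $t$.

\begin{lemma} \label{lem:gen}
There are numbers $\iota_s\ge0$ with average $\mu$, vanishing outside $R(0,t)$, such that
\begin{equation} \label{eq:load}
y_s(t)=\iota_s+\sum_{b=1}^t\Delta_b\,\one\{s\in R(b,t)\},\qquad 1=\mu+\sum_{b=1}^tQ(b,t)\Delta_b .
\end{equation}
If $t\ge2$, then $\Delta_{t-1}\ge p(1-p)/2$. Moreover, for $1\le b\le t$,
\begin{equation} \label{eq:key}
\Delta_b\ \ge\ \epsilon\Big[\mu+\sum_{a=1}^{b-1}Q(a,b)\Delta_a\Big].
\end{equation}
\end{lemma}

\begin{proof}
If the resource at $(u,b)$ lies in $R(b,t)$, overwriting it by $*$ changes no agent's winning status before round $t$. The site then has exactly $D(u,b)$ descendants in round $t$. Otherwise its descendants all lose in some round before $t$, nobody copies them, and it has none. The variable $U_{u,b}$ is independent of the pair consisting of $D(u,b)$ and the founder status of $(u,b)$. Summing over founders gives the first identity in Eq.~(\ref{eq:load}), with $\iota_s$ the contribution of the initial sites. Averaging over $s$ gives the second.

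Put $\Theta_b=N^{-1}\sum_u\E D(u,b)$. A mutating site is a founder, and the coin at $(u,b)$ is independent of $D(u,b)$. Hence
\begin{equation} \label{eq:theta}
\Delta_b\ge(1-p)\Theta_b,\qquad\text{equivalently}\qquad \Delta_b\ge\epsilon(\Theta_b-\Delta_b).
\end{equation}
An agent $v$ certainly copies $*$ from $u$ if it imitates and lists $u$ first. Thus $\Theta_{t-1}\ge N^{-1}\sum_{u,v}pP(v,u)\ge p/2$, which gives the bound on $\Delta_{t-1}$.

For Eq.~(\ref{eq:key}) we need a subadditivity property, analogous to that of influence spread \cite{KKT}. Let $D(Z,b)$ be the final number of $*$'s when a set $Z$ of agents is overwritten in round $b$. We claim that, pathwise,
\begin{equation} \label{eq:sub}
D(Z,b)\le\sum_{u\in Z}D(u,b).
\end{equation}
Fix $u\in Z$ and compare the $Z$-process with the $u$-process. Two statements hold in round $b$:
(i) an agent not holding $*$ in the $Z$-process has the same resource in both processes;
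(ii) a descendant of $(u,b)$ in the $Z$-process holds $*$ in both.

Suppose that they hold in some round. By (i), losers of the $Z$-process also lose in the $u$-process. So a founder in the next round of the $Z$-process is a founder in both, with the same draw. Now consider an agent whose parent in the $Z$-process is covered by (i) or (ii). All neighbors listed before that parent lose in both processes, and the parent wins in both with the same resource. The agent therefore copies it in both. So (i) and (ii) propagate, and summing (ii) over $u$ proves Eq.~(\ref{eq:sub}).

The difference $\Theta_b-\Delta_b$ is the contribution to $\Theta_b$ of sites that are not founders. We split it according to their origin. Those descending from initial sites contribute at least $\mu$, because $D(u,b)$ is at least the actual number of descendants of $(u,b)$.

Next, let $(w,a)$ be a founder with $a<b$, and let $Z$ be its set of descendants in round $b$. If $U_{w,a}\in R(a,b)$, overwriting $(w,a)$ produces the same configuration in round $b$ as overwriting $Z$. By Eq.~(\ref{eq:sub}),
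\[
\sum_{u\in Z}D(u,b)\ \ge\ D(w,a)\,\one\{U_{w,a}\in R(a,b)\}.
\]
Taking expectations and summing over $w$ shows that descendants of the founders of round $a$ contribute at least $Q(a,b)\Delta_a$. Substitution in Eq.~(\ref{eq:theta}) proves Eq.~(\ref{eq:key}).
\end{proof}

\subsection{Fluctuations on general networks}

We continue to write $y_s(t)$ for the expectation at $m=1$.

\begin{lemma} \label{lem:var}
For every $T$ there is $C=C(k,p,T)$ such that every driven process with $m\ge1/2$ satisfies, for $1\le t\le T$,
\[
\mathrm{Var}\,n_s(t)\le C\sum_{j=0}^{T-1}H_j,\qquad |\E x_s(t)-y_s(t)|\le C(1-m).
\]
\end{lemma}

\begin{proof}
For $t\ge1$, call $u$ a \emph{sure winner} of round $t$ if it mutates and $U_{u,t}\in S_t$. These events are independent, with a common probability at least $\rho=\beta/k$ in each round. Say that $v$ \emph{inspects} $u\in\Gamma(v)$ in round $t+1$ if no sure winner of round $t$ precedes $u$ in its ordering. The new choice of $v$ depends on the preceding configuration only through its own choice and those of the agents it inspects.

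Given the sure winners, $v$ inspects $u$ with probability $J_{vu}=1/(1+X)$, where $X$ is the binomial number of sure winners in $\Gamma(v)\setminus\{u\}$. Set $J_{vu}=0$ for $u\notin\Gamma(v)$. Since $\E(1+X)^{-2}\le2\E[(1+X)(2+X)]^{-1}\le2/(\rho d_v)^2$, we have
\begin{equation} \label{eq:J}
(\E J_{vu}^2)^{1/2}\le\kappa P(v,u),\qquad \kappa=\sqrt2/\rho .
\end{equation}

Resample the variables at one site $(w,b)$. Let $\mathcal C_0(w)=\{w\}$ and $\mathcal C_{j+1}(w)=\mathcal C_j(w)\cup\mathcal C'$, where $\mathcal C'$ consists of the agents inspecting a member of $\mathcal C_j(w)$ in round $b+j+1$. Only agents in $\mathcal C_j(w)$ can be affected in round $b+j$. The set $\mathcal C_j(w)$ is independent of the sure winners of round $b+j$ and the orderings of round $b+j+1$. As the row sums of $P$ are at most one, Eq.~(\ref{eq:J}) and induction give
\[
\sum_w\Pr[v\in\mathcal C_j(w)]\le(1+\kappa)^j\quad\text{for every }v.
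\]

For a vector $h\ge0$ write $h(A)=\sum_{v\in A}h(v)$ and $\Sigma_j(h)=\sum_w\E[h(\mathcal C_j(w))^2]$. Given $\mathcal C_j=\mathcal C_j(w)$ and the sure winners of round $b+j$, the events $v\in\mathcal C'$ are independent, with probabilities at most $\sum_{u\in\mathcal C_j}J_{vu}$. Equation (\ref{eq:J}) and Minkowski's inequality yield
\[
\E[h(\mathcal C')^2\mid\mathcal C_j]\le\kappa\sum_vh(v)^2\sum_{u\in\mathcal C_j}P(v,u)+\kappa^2\big[(P^{\top}h)(\mathcal C_j)\big]^2 .
\]
Therefore
\[
\Sigma_{j+1}(h)\le2\Sigma_j(h)+2\kappa^2\Sigma_j(P^\top h)+2\kappa(1+\kappa)^j\|h\|_2^2,\qquad \Sigma_0(h)=\|h\|_2^2 .
\]
By induction, $\Sigma_j(h)$ is at most a constant times $\sum_{i\le j}\|(P^\top)^ih\|_2^2$. For the all-ones vector this sum is $\sum_{i\le j}H_i$. The Efron--Stein inequality \cite{ES} bounds the variance of a function of independent variables by half the sum of the mean-square changes caused by resampling each one. Summing over $1\le b\le t$ gives the variance bound.

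For the second bound, couple the process with the one for $m=1$ by reading ``stay'' as ``mutate'' in the latter. Let $e_t$ be the largest probability that a given agent differs between the two in round $t$. Then $e_1\le\alpha$. An agent can differ in round $t+1$ only if it stays or inspects an agent that differs. Whether $u$ differs in round $t$ depends on earlier rounds and on the variables at $(u,t)$, so it is independent of whether $v$ inspects $u$. Hence $e_{t+1}\le\alpha+\kappa e_t$. Finally, $|\E x_s(t)-y_s(t)|\le ke_t$.
\end{proof}

\subsection{Emergence and number of groups}

We prove Theorem \ref{thm:group}. Put
\[
\gamma=\frac{p(1-p)}{2k},\qquad c=\frac{\gamma\min(1,\epsilon)}{4k},\qquad t_0=\lceil2k/\epsilon\rceil+2 .
\]
By Eq.~(\ref{eq:G}), $\epsilon G(G-1)>3$. Choose $\theta=\theta(p)<1$ with $\theta\epsilon G(G-1)>3$, and set $\zeta=\min\{c/2,(1-\theta)\gamma,\delta/2\}$.

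Fix a horizon $T\ge t_0$. There are boundedly many schedules up to time $T$. Lemma \ref{lem:var}, condition (W), and Chebyshev's inequality show that, for $m$ close enough to $1$, with probability $1-o(1)$ \emph{all} driven processes satisfy
\begin{equation} \label{eq:close}
|x_s(t)-y_s(t)|\le\zeta\qquad\text{for all $s$ and }1\le t\le T .
\end{equation}
So Eq.~(\ref{eq:close}) holds for the true game, with $y$ evaluated at the realized schedule. Here $y$, $\mu$, and $\Delta_b$ are deterministic functions of a schedule; no conditioning is involved.

With probability $1-o(1)$ we also have $L_t\neq\emptyset$ for $1\le t\le T$. Indeed, $L_t=\emptyset$ forces $n_1(t)=N/k$. Given the past and all variables of round $t$ except the draws of the mutating agents, $n_1(t)$ is a constant plus a binomial variable, whose variance is of order $N$ with high probability.

From now on we work on these two events, and the argument is deterministic. For $2\le t\le T$ we have $1/k\le Q(t-1,t)\le1-1/k$, so Lemma \ref{lem:gen} gives
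\begin{equation} \label{eq:gamma}
Q(t-1,t)\Delta_{t-1}\ge\gamma,\qquad[1-Q(t-1,t)]\Delta_{t-1}\ge\gamma .
\end{equation}

\emph{Step 1: every resource loses before round $t_0$.} Suppose that $s\in R(0,t_0)$. Take $t=t_0-1$ and $Y=\sum_{b=1}^t[1-Q(b,t)]\Delta_b$. By Eq.~(\ref{eq:load}), $1+\zeta\ge y_s(t)\ge Y+1-\mu$, so $Y\le\mu+\zeta$. By Eq.~(\ref{eq:key}), $Y\ge(t-1)\epsilon\mu/k\ge2\mu$. Hence $Y\le2\zeta<\gamma$, contradicting Eq.~(\ref{eq:gamma}).

\emph{Step 2: the resources form a queue.} Let $t_0\le t\le T$. By Step 1, $\mu=0$ and $a:=t-g_t+1\ge1$. Also $g_t\ge2$, since $S_{t-1}\ne\emptyset$. A resource of age $t-b$ has $y_s(t)=\Lambda_b$, where
\begin{equation} \label{eq:levels}
\Lambda_b=\sum_{i=b}^t\Delta_i,\qquad\text{and}\qquad 1=\sum_{i=a}^tQ(i,t)\Delta_i .
\end{equation}
This proves (b). Equations (\ref{eq:gamma}) and (\ref{eq:levels}) give $\Lambda_a\ge1+\gamma$ and $\Lambda_t\le1-\gamma$. Together with $L_{t-1}\neq\emptyset$ this proves (c).

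If a resource of age $t-b$ wins, then $\Lambda_b\le1+\zeta$, so $\sum_{i=a}^{b-1}\Delta_i\ge\gamma/2$. For $a\le i<b$ we have $Q(i,b)\ge Q(a,t)\ge1/k$. Equation (\ref{eq:key}) therefore gives $\Delta_b\ge\epsilon\gamma/(2k)\ge2c$. Every younger resource $r$ has $y_r(t)\le\Lambda_b-\Delta_b$, and (d) follows.

Since the oldest group always loses, $g_t$ is nonincreasing on $[t_0,T]$. Moreover $g_{t_0}\le t_0$.

\emph{Step 3: a long queue cannot last.} Suppose that $g_t=g>G$ on an interval of $n$ rounds in $[t_0,T]$. Then $3\le g\le t_0$. In each of these rounds except the last, some resource of age $g-2$ wins, because $g_t$ does not drop. By (d), all losers have age at least $g-2$.

Consider a time $t$ at distance at least $g$ from both ends of the interval. The age restriction shows that $L_a,\dots,L_{t-1}$ are disjoint. Put $\sigma_j(t)=\ell_{t-j}+\dots+\ell_{t-1}$, and let $z=Q(a,t)$ be the fraction of resources in the oldest group. Then $0<z\le\ell_t$ and
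\[
1-Q(t-j,t)=\sigma_j(t),\qquad Q(a,t-j)=\sigma_j(t)+z\qquad(1\le j\le g-2).
\]
Let $Y'=\sum_{b=a+1}^t[1-Q(b,t)]\Delta_b$. Equation (\ref{eq:levels}) gives $Y'=\Lambda_{a+1}-1+z\Delta_a\le\zeta+z\Delta_a$. Equation (\ref{eq:gamma}) gives $Y'\ge\gamma$. Thus $z\Delta_a\ge\theta Y'>0$. Insert $\Delta_b\ge\epsilon Q(a,b)\Delta_a$ from Eq.~(\ref{eq:key}), and cancel $\Delta_a$:
\[
\theta\epsilon\sum_{j=1}^{g-2}\sigma_j(t)[\sigma_j(t)+z]\le z .
\]
After division by $z$ the left side is nonincreasing in $z$, so we may replace $z$ by $\ell_t$:
\begin{equation} \label{eq:quad}
\theta\epsilon\sum_{j=1}^{g-2}\sigma_j(t)[\sigma_j(t)+\ell_t]\le\ell_t .
\end{equation}
The network no longer appears in this inequality.

Denote the average over the admissible times $t$ by a bar. A shift of time by at most $g$ changes each average below by $O(1/n)$, with a constant depending only on $k,p$. We omit these errors until the last line. Let $\chi(i)=\overline{\ell_t\ell_{t+|i|}}$. The average of the $j$th summand in Eq.~(\ref{eq:quad}) is
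\[
\phi_j=\sum_{i=1}^j\sum_{i'=0}^j\chi(i-i'),
\]
and we set $\phi_0=0$. Expanding a square gives
\[
\tfrac12\overline{[\sigma_j(t)+\sigma_j(t+1)]^2}
=\sum_{i=1}^j\Big(\sum_{i'=1}^j+\sum_{i'=0}^{j-1}\Big)\chi(i-i')
=\phi_j+\sum_{i'=1}^{j-1}\sum_{i=1}^j\chi(i-i')=\phi_j+\phi_{j-1},
\]
where the last equality uses the substitution $(i,i')\mapsto(j-i,j-i')$. By the Cauchy--Schwarz inequality,
\[
\phi_j+\phi_{j-1}\ge2j^2\bar\ell^{\,2}=[j(j+1)+(j-1)j]\,\bar\ell^{\,2}.
\]
Summing over the positive indices $j=g-2,g-4,\dots$ yields
\[
\sum_{j=1}^{g-2}\phi_j\ge\bar\ell^{\,2}\sum_{j=1}^{g-2}j(j+1)=\tfrac13g(g-1)(g-2)\,\bar\ell^{\,2}.
\]
Every resource loses during the rounds $t-g,\dots,t-1$, so $g\bar\ell\ge1$. The average of Eq.~(\ref{eq:quad}) now gives
\[
\theta\epsilon(g-1)(g-2)\le3+O(1/n).
\]
The left side is at least $\theta\epsilon G(G-1)>3$. Hence $n\le n_0$ for some integer $n_0=n_0(k,p)$.

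\emph{Step 4: conclusion.} Take $T=t_1:=t_0(n_0+1)+G$. The nonincreasing sequence $g_t$ starts at a value at most $t_0$, and spends at most $n_0$ rounds at each value above $G$. So (a) holds at $t_1$. All estimates were uniform in the initial configuration. For $t>t_1$, restart the chain at $t-t_1$. By Step 1, the ages in round $t$ computed from the restart are the true ages. This proves Theorem \ref{thm:group}. \qed

\subsection{Locking into a rotation}

We prove Theorem \ref{thm:rot}. The idea is that a group close enough to capacity to split can also cross capacity as a whole. It then merges with the oldest group, and this can happen only a bounded number of times.

Call round $t$ \emph{regular} if $L_t$ is exactly the oldest group and $2\le g_{t+1}=g_t\le G$. In a regular round every age increases by one modulo $g_t$. If the rounds $t,\dots,t+n+G$ are all regular, the $g_t$ age classes are therefore nonempty and lose in turn, so the game follows a rotation.

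Let $t\ge t_1$, and let $B_t$ be the possibly empty set of resources of age $g_t-2$. It is determined before round $t$ and is a proper subset of the resources. For $K>0$ define the events
\[
F_t=\{n_s(t)>N/k-K\sqrt N\ \text{ for all }s\in B_t\},\qquad F'_t=\{B_t\subseteq L_t\}.
\]
When the conclusions of Theorem \ref{thm:group} hold, round $t$ can be irregular only if $B_t$ is empty or contains a loser.

Restart the chain at $t-G$. By Eq.~(\ref{eq:load}), resources of equal age less than $G$ have equal driven expectations in round $t$. By Lemma \ref{lem:var}, condition (H), and a union bound over schedules, their attendances differ by at most $K\sqrt N$, except with probability $C/K^2$. Here $C$ is independent of $t$, $N$, and $K$. Consequently
\begin{equation} \label{eq:irr}
\Pr[t\text{ is irregular}]\le\Pr[F_t]+C/K^2+o(1).
\end{equation}

We compare $F_t$ with $F'_t$ by a perturbation of size $N^{-1/2}$, a standard device for anticoncentration (see, e.g., Ref.~\cite{Chatterjee}). Condition on the past. If $B_t$ is empty, both events hold. Otherwise put $M=2Kk^2/(1-p)$. Independently for each $v$ with $U_{v,t}\notin B_t$, replace $U_{v,t}$ with probability $M/\sqrt N$ by a uniform element of $B_t$.

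No resource of $B_t$ loses an agent in this operation. Each gains at least a binomial number of agents, with mean at least $(1-p)M\sqrt N/k^2=2K\sqrt N$. With probability $1-o(1)$ all these gains exceed $K\sqrt N$. So the perturbed probability of $F'_t$ is at least the original probability of $F_t$, minus $o(1)$.

For one agent, the likelihood ratio of the perturbed draw to the uniform one has second moment $1+(M^2/N)(k-|B_t|)/|B_t|$. For all agents together the second moment is at most $e^{kM^2}$. Applying the Cauchy--Schwarz inequality and averaging over the past gives
\begin{equation} \label{eq:tilt}
\Pr[F_t]\le e^{kM^2/2}\Pr[F'_t]^{1/2}+o(1).
\end{equation}

Let $T'=T+n+G$. With probability $1-o(1)$ the conclusions of Theorem \ref{thm:group} hold in all rounds from $t_1$ to $T'+1$. Then $g_t$ is nonincreasing there, lies between $2$ and $G$, and drops whenever $F'_t$ occurs. Hence $\sum_{t=t_1}^{T'}\Pr[F'_t]\le G$ for large $N$.

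Set $\eta'=\eta/[3(n+G+1)]$ and choose $K$ with $C/K^2\le\eta'$. At most $Ge^{kM^2}/\eta'^2$ rounds in $[t_1,T']$ have $\Pr[F'_t]>\eta'^2e^{-kM^2}$. By Eqs.~(\ref{eq:irr}) and (\ref{eq:tilt}), each of the other rounds is irregular with probability at most $3\eta'$ for large $N$. A union bound proves the first assertion, with
\[
n_1=t_1+(n+G+1)\,Ge^{kM^2}/\eta'^2 .
\]
In the stationary state the probability of following a rotation does not depend on $t$. Taking $T>n_1$, and then letting $\eta\to0$, proves the second assertion. \qed

\subsection{Stability of grouping states}

We prove Theorem \ref{thm:list}. For the schedule $L_t=A_t$ we have $Q(a,b)=1-q_a-\dots-q_{b-1}$ when $1\le a\le b\le g$. Also $R(0,g)=\emptyset$ and $R(1,g)=A_g$, and in round $g$ the set $A_1$ has age $g-2$.

\emph{Part (a).} Here $g\ge3$, since $\Phi=0$ for $g=2$. Any $2g$ consecutive rounds contain $g+1$ consecutive rounds with the phase of the offending shift. Number them $0,\dots,g$, and apply Lemma \ref{lem:gen} with $t=g$. Induction in Eq.~(\ref{eq:key}) gives $\Delta_b\ge\omega_b\Delta_1$. Thus $Y'=\sum_{b=2}^g[1-Q(b,g)]\Delta_b$ satisfies $Y'\ge\Phi\Delta_1$, and $Y'\ge\gamma$ as before. For $s\in A_1$,
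\[
y_s(g)-1=Y'-q_g\Delta_1\ge(1-q_g/\Phi)\gamma>0 .
\]
The rotation requires $s$ to win round $g$. By Lemma \ref{lem:var} this has probability $o(1)$ in the driven process, uniformly in the configuration of round $0$. The game can follow the rotation only if this event occurs.

\emph{Part (b).} Divide the agents into layers $V_1,\dots,V_g$. Each of the first $g-1$ has $\lfloor\vartheta N\rfloor$ agents, where $0<\vartheta\le1/(2g)$. Agents in $V_1$ have no neighbors, and agents in $V_{i+1}$ observe exactly $V_i$. The column sums of $P$ are bounded, so (H) holds.

The \emph{profile} of a layer is its attendance vector, scaled to have average one. Write $\langle\cdot\rangle$ for the average over resources. If $V_i$ has a positive profile $f$ and $S$ is the winning set, the agents of $V_{i+1}$ next choose independently from the distribution $\Psi_S(f)/k$, where
\begin{equation} \label{eq:Psi}
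\Psi_S(f)=1-p+p\,\frac{f\one_S}{\langle f\one_S\rangle}.
\end{equation}
Extend the rotation schedule to all integer times. Define ideal profiles by $f^{(1)}(t)=1$ and $f^{(i+1)}(t+1)=\Psi_{S_t}(f^{(i)}(t))$. They have period $g$ and do not depend on $\vartheta$.

We claim that $f^{(b)}(b)$ is proportional to $\psi_b=\sum_{a=1}^b\omega_a\one_{R(a,b)}$. This is clear for $b=1$. By Eq.~(\ref{eq:Phi}), $\langle\psi_b\one_{S_b}\rangle=\omega_{b+1}/\epsilon$. Since $\Psi_S$ is unchanged when its argument is rescaled, the induction step is
\[
\Psi_{S_b}(\psi_b)=\frac{1-p}{\omega_{b+1}}\big(\omega_{b+1}+\psi_b\one_{S_b}\big)=\frac{1-p}{\omega_{b+1}}\,\psi_{b+1}.
\]
It follows that $f^{(g)}(g)$ increases strictly with age, and so exceeds one on $A_g$. It is below one on all other groups exactly when
\[
\sum_{b=2}^g\omega_b<\sum_{b=1}^gQ(b,g)\omega_b,
\]
which is the condition $\Phi<q_g$. The cyclic shifts give the same conclusion in every round. So $f^{(g)}(t)$ exceeds one on $A_t$ and is below one elsewhere, with a uniform margin.

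The first $g-1$ layers alter the total loads by at most $gk\vartheta$. Choose $\vartheta$ so that this is less than half the margin. Fix a small $\zeta>0$, and start every layer within $\zeta$ of its ideal profile in the maximum norm. By Hoeffding's inequality there is $c'>0$ such that, in each round, all profiles lie within $\zeta$ of their conditional means except with probability $e^{-3c'N}$.

The maps $\Psi_S$ have a common Lipschitz constant $C\ge1$ on profiles with entries at least $(1-p)/2$. As long as the rotation is followed and no exceptional round occurs, the error in layer $i$ is therefore at most $iC^i\zeta$, however many rounds have passed. For small $\zeta$ this is less than half the margin, so the rotation continues. A union bound over $e^{c'N}$ rounds proves stability.

\emph{Part (c).} The case $g=2$ is trivial. Let $g\ge3$ and $q_i=1/g$. For $b\ge2$,
\[
\omega_b\le\epsilon\,\frac{g-b+1}{g}+\epsilon\sum_{a=2}^{b-1}\omega_a .
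\]
Multiply by $(g-b)/g$ and sum over $b$. Since $\sum_{b=a+1}^{g-1}(g-b)\le(g-a)(g-3)/2$ for $a\ge2$, we obtain
\[
\Phi\le\epsilon\,\frac{(g-1)(g-2)}{3g}+\epsilon\,\frac{g-3}{2}\,\Phi .
\]
If $\Phi\ge1/g$, division by $\Phi$ gives
\[
1\le\epsilon\Big[\frac{(g-1)(g-2)}3+\frac{g-3}2\Big]<\frac{\epsilon\,g(g-1)}3,
\]
which is impossible for $g\le G-1$. For $g=3$ we have $\Phi=2\epsilon/9$, and this is less than $1/3$ exactly when $p>2/5$. \qed

\section{An example: grouping on the fully connected network} \label{sec:fcn}

Suppose that every agent observes all agents. Two-group and three-group states on this network are known \cite{HZDHL}. They are the first members of an infinite family.

\begin{proposition} \label{prop:fcn}
Let $m=1$ and let $g\ge3$ divide $k$. Let $\lambda_g$ be the positive root of $\lambda^{g-1}=\sum_{i=1}^{g-2}i\lambda^i$. A rotation of $g$ equal groups is stable on the fully connected network whenever
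\[
p>p_g:=1-\big(1+\lambda_g+\dots+\lambda_g^{g-2}\big)^{-1}.
\]
In particular $p_3=1/2$ and $p_4=1-1/(5+3\sqrt2)\approx0.892$.
\end{proposition}

\begin{proof}
Define $\lambda>0$ by $(1-p)\sum_{i=0}^{g-1}(1-i/g)\lambda^i=1$. It increases with $p$ and equals $\lambda_g$ at $p=p_g$. Give the group of age $j$ the load $f_j=(1-p)(1+\lambda+\dots+\lambda^j)$. These loads increase and have average one, so $f_{g-1}>1$. The condition $f_{g-2}<1$ rearranges to $\lambda>\lambda_g$. Summing $f_0=1-p$ and $f_{j+1}=1-p+\lambda f_j$ shows that $p=\lambda(f_0+\dots+f_{g-2})/g$. Hence the rotating profile is an orbit of the maps (\ref{eq:Psi}).

Up to normalization, $\Psi_S$ is the linear map $f\mapsto(1-p)\langle f\one_S\rangle+pf\one_S$. Ratios of entries in its image are at most $1+kp/(1-p)$. By Birkhoff's theorem \cite{Birkhoff}, a linear map that sends the positive cone into a set of finite diameter in Hilbert's projective metric is a strict contraction in that metric. Sampling errors of size $\zeta$ per round therefore accumulate to only $O(\zeta)$. Hoeffding's inequality and a union bound finish the proof, as for Theorem \ref{thm:list}(b).
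\end{proof}

For small $m$, a loss does not erase the past of a resource, and age no longer determines load. On this network the loads cluster nevertheless, even when $k$ is a power of $N$.

\begin{theorem} \label{thm:allm}
Fix $0<p<1$, $0<m\le1$, and $0<\nu<1$, and let $2\le k\le N^\nu$. On the fully connected network there is $C=C(p,m)$ such that, in any given round $t\ge C\log^2N$, the following holds with probability $1-o(1)$, uniformly in $t$ and in the initial configuration. The $k$ numbers $\log x_s(t)$ are covered by at most $C\log^2N$ intervals of total length at most $C\sqrt{k/N}\log^5N$. Moreover, $\max_s|x_s-1|\ge p/3$ in round $t$ or in round $t+1$.
\end{theorem}

\begin{proof}
We follow the images of an interval, as is usual for piecewise contractions \cite{CGMU}. Put $r=\lceil p^{-1}\log N\rceil+1$ and $n=r\lceil\beta^{-1}\log N\rceil$. By the Markov property it suffices to treat round $n+1$.

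Given the past, each attendance is a sum of independent indicators with mean at least $\beta N/k$. By Chernoff's bound, with probability $1-o(1)$ all loads in rounds $1,\dots,n+2$ lie within a factor $e^{\pm\zeta}$ of their conditional means, where $\zeta=C_1\sqrt{k\log N/N}$ and $C_1=C_1(\beta)$. In particular they lie in $I_1=[\beta/2,k]$, and the fraction $W_t$ of winning agents is positive. For $t\ge1$, the conditional mean of $x_s(t+1)$ is then $\varphi_t(x_s(t))$, where the map
\[
\varphi_t(x)=\beta+\big(\alpha+p\,\one\{x\le1\}/W_t\big)x
\]
is the same for all resources.

Measure lengths in the coordinate $\log x$. Let $I_{t+1}$ be the part of $I_1$ within distance $\zeta$ of $\varphi_t(I_t)$. Then $I_t$ contains all loads of round $t$. The discontinuity of $\varphi_t$ cuts at most one component of $I_t$, so $I_t$ has at most $t$ components. The enlargement by $\zeta$ at step $t$ thus adds length at most $2t\zeta$.

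In this coordinate the derivative of $\varphi_t$ is $1-\beta/\varphi_t(x)$. It lies in $[0,1)$, and is at most $1-\beta$ when $\varphi_t(x)\le1$. For $x>1$ we have $\varphi_t(x)\le(1-p)x$. An orbit that remains in $I_1$ therefore lands in $(0,1]$ at least once in every $r$ steps. Its derivative over $n$ steps is at most $(1-\beta)^{n/r}\le1/N$. The sets added by enlargement are never expanded afterwards. Hence $I_{n+1}$ has length at most $N^{-1}\log(2k/\beta)+n(n+1)\zeta$, which proves the first assertion.

Since $N/k\to\infty$, the binomial argument used for Theorem \ref{thm:group} shows that $L_t\ne\emptyset$ with probability $1-o(1)$. If a loser has load at most $1+p/3$, its next load is at most $e^\zeta(1-p)(1+p/3)\le1-p/3$ for large $N$. This proves the second assertion.
\end{proof}

\section{Conclusions and discussions} \label{sec:conclusion}

For strong mutation, the grouping conjectured in Ref.~\cite{HZDHL} occurs on all large networks satisfying the assumptions of Theorem \ref{thm:group}. A resource collects followers for as long as it wins, so the oldest resources are always overcrowded and the queue cannot lengthen. Mutation continually supplies followers to the younger resources, at the rate bounded below in Eq.~(\ref{eq:key}), so the queue cannot remain long.

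The results also bear on the simulations of Ref.~\cite{HZDHL}. At $m=1$, grouping and herding of order $N$ occur for every $p\in(0,1)$. The onset $p_b$ seen at $N=10^4$ therefore does not correspond to a positive threshold as $N\to\infty$. Period three is accompanied by every higher period, for suitable $k$ and $p$. It does not lead to an irregular pattern of wins and losses: under (H), the stationary pattern on any fixed time window is periodic with probability tending to one.

Several questions remain. For $m$ far from $1$ we have not proved the conjecture on general networks. Theorem \ref{thm:allm} covers only the fully connected network and does not say that clusters keep their members. The rotation law should not be expected there, since Ref.~\cite{HZDHL} exhibits a mean-field orbit with two groups and period three at $m=0.2$. Our extremal networks are directed, and undirected networks may obey a smaller bound than $G(p)$. Finally, when several rotations are stable, we have not determined which of them carries the stationary distribution.

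\end{document}
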